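# PPA BASED PREDICTION-CORRECTION METHODS WITH MEMORY FOR NON-MONOTONE ANGLE-BOUNDED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract** *We consider solvable variational inequalities in which the increments of $F+N_\Omega$ may form an obtuse angle with the increments of the argument, with cosine at least $-\rho$ for a known $\rho\in(0,1)$. The proximal point algorithm (PPA) can diverge on such problems. We keep an inexact PPA step as the prediction and use a fractional sum of past directions as the correction. If $F$ is $L$-Lipschitz and the starting point is at distance $R$ from the solution set, then $N$ evaluations and projections give a residual $O(LRN^{-s})$ with $s=\frac2\pi\arccos\sqrt\rho$. The constant depends only on $\rho$. This covers all solvable Lipschitz $P_*(\kappa)$ complementarity problems. If the operator becomes monotone after unknown nonlinear distortions of total size $\rho$, the exponent improves to $\frac2\pi\arccos\rho$, and this rate is optimal up to a constant for deterministic methods in high dimension. In the same model, the first exponent is within a factor $\sqrt2$ of the best possible.*

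**Key words** *Non-monotone variational inequality, proximal point algorithm, prediction-correction method, $P_*(\kappa)$ mapping, oracle complexity.*

**AMS subject classifications** 90C33, 65K15, 90C60

## 1 Introduction

Consider a continuous mapping $F:\Omega\to R^n$ on a nonempty closed convex set $\Omega\subset R^n$. We look for $u^*\in\Omega$ with
$$\mathrm{VI}(\Omega,F)\qquad (u-u^*)^TF(u^*)\ge0,\qquad\forall u\in\Omega.\tag{1.1}$$
Write $T=F+N_\Omega$, where $N_\Omega$ is the normal cone, and measure accuracy by
$$r(u)=\min\{\|g\|: g\in T(u)\}.$$
This controls the projection residual, since $\|u-P_\Omega[u-\beta F(u)]\|\le\beta r(u)$.

The proximal point algorithm (PPA) [18] passes from $u^k$ to the solution $u$ of
$$\text{(PPA)}\qquad u^k\in u+\beta T(u).\tag{1.2}$$
He, Jiang, Qian and Xu [8] solve (1.2) approximately and then make a correction with an optimized step length. Monotonicity gives them a lower bound for the decrease of $\|u^k-u^*\|^2$, from which they derive their step lengths and inexactness restrictions.

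We ask how much of this approach survives if we assume only that the subproblems (1.2) are uniformly well posed. For $0<\rho<1$ we use two conditions, each imposed on all $g\in T(u)$ and $g'\in T(u')$.

**Condition $(\mathrm A_\rho)$ (bounded angle).**
$$(g-g')^T(u-u')\ge-\rho\,\|g-g'\|\,\|u-u'\|.\tag{1.3}$$

**Condition $(\mathrm D_\rho)$ (distorted monotonicity).** There are mappings $\varphi,\psi:R^n\to R^n$ such that $\varphi-I$ and $\psi-I$ have Lipschitz constants $\rho_1$ and $\rho_2$, with $\arcsin\rho_1+\arcsin\rho_2\le\arcsin\rho$, and
$$(\psi(g)-\psi(g'))^T(\varphi(u)-\varphi(u'))\ge0.\tag{1.4}$$
The mappings $\varphi$ and $\psi$ are not available to the method.

Condition $(\mathrm D_\rho)$ implies $(\mathrm A_\rho)$. The latter says exactly that the solution of (1.2) is a $(1-\rho^2)^{-1/2}$-Lipschitz function of $u^k$ for every $\beta>0$. At $\rho=0$ it would be monotonicity, and at $\rho=1$ it would be no restriction. It holds for $P_*(\kappa)$ complementarity problems, a standard class in interior point theory [9]. Quan, Evens and Patrinos [17] studied (1.3) under the name angle-boundedness and verified it for a transistor model.

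**Remark 1.1** Let $\Omega=R^2=\mathbb C$ and $F(u)=\ell e^{i\theta}u$, with $\ell>0$ and $\cos\theta=-\rho$. Both conditions hold. An exact PPA step multiplies $u$ by $(1+\beta\ell e^{i\theta})^{-1}$, which has modulus greater than one when $\beta\ell<2\rho$. Thus no bounded parameter sequence makes PPA converge on the whole class. Exact PPA is a special case of both methods of [8].

For monotone Lipschitz problems the optimal residual rate is $1/N$ [3,4,21]. Known extensions use cohypomonotonicity, semimonotonicity or a weak Minty condition $g^T(u-u^*)\ge-\tau\|g\|^2$, with parameters restricted in terms of the Lipschitz constant or the proximal parameter [1,3,5,6]. In Remark 1.1 one needs $\tau\ge\rho/\ell$, so direct sums of such examples with very different $\ell$ escape these restrictions. Monotonicity of a pair of mappings, as in (1.4), is used in [7,10], where the second mapping is known and enters the iteration. We know of no earlier dimension-free polynomial rate under $(\mathrm A_\rho)$ or $(\mathrm D_\rho)$.

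We address three questions.

- (A). Which correction restores convergence, and how accurate must the predictor be?
- (B). What rate does it give?
- (C). Can another method be faster?

We will show that a correction with memory converges for every $\rho<1$. For $L$-Lipschitz $F$ and known $L$ and $\rho$, it finds with $N$ evaluations and $N$ projections a point satisfying
$$r(u)\le C_\rho LRN^{-s},\qquad s=\begin{cases}\frac2\pi\arccos\rho&\text{under }(\mathrm D_\rho),\\[2pt] \frac2\pi\arccos\sqrt\rho&\text{under }(\mathrm A_\rho).\end{cases}\tag{1.5}$$
For deterministic methods that access $F$ through its values, in dimension $n\ge5N+7$, the first rate is optimal. The second exponent is then optimal within a factor $\sqrt2$. We do not determine the exact exponent for $(\mathrm A_\rho)$.

Several tools come from elsewhere. Linear fractional dynamics are stable for spectra in obtuse sectors [12], and our step lengths modify the convolution weights of [11]. The analysis uses multipliers in the manner of Zames and Falb [22] and the continuation argument of Megretski and Rantzer [13]. The predictor reuses the previous direction, as in Popov's method [16]. The lower bound combines Nemirovsky's resisting oracle [14] with the conformal mapping technique for linear iterations [2,15,19].

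Section 2 proves an inequality shared by the two classes. Section 3 answers (A) and (B), and Section 4 answers (C). Section 5 compares the classes and treats complementarity problems.

Throughout, the solution set $\Omega^*$ is nonempty, $\bar u$ is the starting point, and $R=\operatorname{dist}(\bar u,\Omega^*)$. The method does not need $R$.

## 2 Preliminaries

### 2.1 The two conditions and the proximal subproblem

**Lemma 2.1** Let $\rho,\rho_1,\rho_2$ be as in $(\mathrm D_\rho)$. Suppose that vectors in a real Hilbert space satisfy
$$\|X'-X\|\le\rho_1\|X\|,\qquad\|G'-G\|\le\rho_2\|G\|,\qquad\langle G',X'\rangle\ge0.$$
Then $\langle G,X\rangle\ge-\rho\|G\|\|X\|$. In particular, $(\mathrm D_\rho)$ implies $(\mathrm A_\rho)$.

**Proof** We may assume $X,G\ne0$, so that $X',G'\ne0$. The angles $\angle(X,X')$, $\angle(X',G')$ and $\angle(G',G)$ are at most $\arcsin\rho_1$, $\pi/2$ and $\arcsin\rho_2$, respectively. Hence $\angle(X,G)\le\pi/2+\arcsin\rho$. ∎

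**Lemma 2.2** Condition $(\mathrm A_\rho)$ holds if and only if
$$\|u-u'\|\le(1-\rho^2)^{-1/2}\|(u+\beta g)-(u'+\beta g')\|\tag{2.1}$$
for all $\beta>0$, $g\in T(u)$ and $g'\in T(u')$. In that case $\beta\|g-g'\|$ obeys the same bound, and (1.2) has exactly one solution for every $u^k\in R^n$.

**Proof** Both bounds follow from (1.3) and the inequality
$$a^2+b^2-2\rho ab\ge(1-\rho^2)\max\{a^2,b^2\}.$$
Conversely, suppose the cosine $t$ of the angle between $g-g'$ and $u-u'$ is negative. The minimum over $\beta>0$ of the norm on the right of (2.1) is $\sqrt{1-t^2}\,\|u-u'\|$, so (2.1) gives $t\ge-\rho$.

For existence, consider the continuous map $G(z)=z+\beta F(P_\Omega z)$. Its value is $u+\beta g$, where $u=P_\Omega z$ and $g=F(u)+(z-u)/\beta\in T(u)$. The two bounds show that $G$ is injective and that preimages of bounded sets are bounded. Its range is therefore closed, and it is open by invariance of domain. Hence $G$ is onto. ∎

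For the rest of Sections 2 and 3, fix $s\in(0,1)$ and put
$$c=\cos\frac{\pi s}2,\qquad M=\frac1{\sin(\pi s/2)}\le\frac1s.$$
We assume
$$(\mathrm H_s)\qquad (\mathrm A_\rho)\text{ holds with }\rho\le c^2,\quad\text{or}\quad(\mathrm D_\rho)\text{ holds with }\rho\le c.$$
In either case the bounds of Lemma 2.2 hold with the constant $M$. The letter $C$ denotes constants that depend only on $s$.

### 2.2 A common inequality for the two classes

For a square summable sequence $x=(x_k)_{k\in\mathbb Z}$ in $R^n$, let $\|x\|$ be its $\ell^2$ norm, and put
$$(\Delta x)_k=x_k-x_{k-1},\qquad \hat x=\sum_kx_k\zeta^k,\qquad\zeta=e^{-i\omega}.$$
An integral without limits is the mean over $\omega\in[-\pi,\pi]$. For $0<\eta\le1$ define
$$\lambda=|1-\zeta|,\qquad\delta=|1-(1-\eta)\zeta|.$$
Then
$$\delta^2=\eta^2+(1-\eta)\lambda^2,\qquad \eta\le\delta\le\min\{2,\eta+\lambda\},\qquad\lambda\le\min\{2,2\delta\}.\tag{2.2}$$

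**Lemma 2.3** For $a\in\{-s,0,s\}$ there are numbers $W_a(j)\ge0$ such that
$$\lambda\delta^a=\sum_{j\ge1}W_a(j)|1-\zeta^j|^2,\qquad c\,W_0(j)\le\sqrt{W_s(j)W_{-s}(j)}.\tag{2.3}$$

**Proof** The function $z^{-1/2}(\eta^2+(1-\eta)z)^{a/2}$ is analytic off $(-\infty,0]$. It tends to zero at infinity and has only integrable singularities on the cut. Apply Cauchy's formula on a keyhole contour at $z=\lambda^2>0$, and multiply by $\lambda^2$. This gives
$$\lambda\delta^a=\int_0^\infty\frac{\lambda^2}{\lambda^2+t}\,m_a(t)\,dt,\qquad m_a(t)=\frac{|\eta^2-(1-\eta)t|^{a/2}}{\pi\sqrt t}\,c_a(t),$$
where $c_a(t)=1$ if $(1-\eta)t<\eta^2$, and $c_a(t)=\cos(\pi a/2)$ otherwise. Hence $c\,m_0\le\sqrt{m_sm_{-s}}$ almost everywhere.

Define $q=q(t)\in(0,1)$ by $q+q^{-1}=2+t$. Summing geometric series gives
$$\frac{\lambda^2}{\lambda^2+t}=\frac{1-q}{1+q}\sum_{j\ge1}q^j|1-\zeta^j|^2.$$
Set $W_a(j)=\int_0^\infty\frac{1-q}{1+q}q^jm_a(t)\,dt$. The identity in (2.3) follows by Tonelli's theorem, and the inequality by Cauchy–Schwarz. ∎

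By Parseval's identity,
$$[x]_a^2:=\int\lambda\delta^a|\hat x|^2=\sum_{j\ge1}W_a(j)\sum_k\|x_k-x_{k-j}\|^2,\tag{2.4}$$
$$B(g,x):=\int\lambda\operatorname{Re}(\hat g^*\hat x)=\sum_{j\ge1}W_0(j)\sum_k(g_k-g_{k-j})^T(x_k-x_{k-j}).\tag{2.5}$$
The next proposition takes the place of monotonicity. It compares all pairs of points along a sequence.

**Proposition 2.1** Assume $(\mathrm H_s)$. Let $\beta>0$ and $d\in\beta T(v)$. Let $x,g\in\ell^2$ satisfy $d+g_k\in\beta T(v+x_k)$ for all $k$. Then
$$B(g,x)\ge-c\,[g]_{-s}[x]_s.\tag{2.6}$$

**Proof** Both conditions are unchanged when $T$ is replaced by $\beta T$ and $\psi$ by $\beta\psi(\cdot/\beta)$. We may therefore take $\beta=1$.

Under $(\mathrm A_\rho)$, apply (1.3) to each term of (2.5). By (2.3), (2.4) and Cauchy–Schwarz,
$$B(g,x)\ge-\frac\rho c\,[g]_{-s}[x]_s,$$
and $\rho/c\le c$.

Under $(\mathrm D_\rho)$, put $x'_k=\varphi(v+x_k)-\varphi(v)$ and $g'_k=\psi(d+g_k)-\psi(d)$. These sequences lie in $\ell^2$. By (2.4) and (2.5),
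$$[x'-x]_s\le\rho_1[x]_s,\qquad[g'-g]_{-s}\le\rho_2[g]_{-s},\qquad B(g',x')\ge0.$$
Apply Lemma 2.1 to $X=(\lambda\delta^s)^{1/2}\hat x$, $G=(\lambda\delta^{-s})^{1/2}\hat g$ and their primed versions, with the inner product $\int\operatorname{Re}(G^*X)$. ∎

## 3 Convergence Properties of the Method with Memory

Put
$$\sigma=\frac{(1-c)(1-s)}\pi\le\frac s2,\qquad\nu=\frac{\sigma^2}{100},$$
and note that $\nu M\le1/4$. Fix $\beta>0$.

As in [8, Section 4], a *prediction* at $u^k$ is a pair $(\tilde v^k,\xi^k)$ satisfying
$$\tilde v^k=P_\Omega[u^k-\beta F(\tilde v^k)+\xi^k],\qquad\text{with direction}\quad d^k:=u^k-\tilde v^k+\xi^k.\tag{3.1}$$
The projection equation says that $d^k\in\beta T(\tilde v^k)$. Our inexactness restriction compares the error with the change of direction:
$$\boxed{\ \|\xi^k\|\le\nu\,\|d^k-d^{k-1}\|.\ }\tag{3.2}$$
The exact prediction, $\xi^k=0$, exists by Lemma 2.2. For Lipschitz mappings, two evaluations and two projections suffice.

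**Lemma 3.1** If $F$ is $L$-Lipschitz on $\Omega$ and $\beta L\le\nu/2$, then (3.1) and (3.2) hold for
$$v^k=P_\Omega[u^k-d^{k-1}],\qquad\tilde v^k=P_\Omega[u^k-\beta F(v^k)],\qquad\xi^k=\beta[F(\tilde v^k)-F(v^k)].\tag{3.3}$$

**Proof** Equation (3.1) is immediate. Since $\tilde v^k\in\Omega$,
$$\|\tilde v^k-v^k\|\le\|\tilde v^k-u^k+d^{k-1}\|\le\|\xi^k\|+\|d^k-d^{k-1}\|.$$
Combine this with $\|\xi^k\|\le\frac\nu2\|\tilde v^k-v^k\|$. ∎

We now choose the step lengths $\alpha_j$. For $0<\eta\le1$ let
$$Q_\eta(\zeta)=z^{-s}\exp\{\sigma\eta^{1-s}(1-z^{s-1})\}=\sum_{j\ge0}\alpha_j\zeta^j,\qquad z=1-(1-\eta)\zeta,\tag{3.4}$$
with principal powers. Both $Q_\eta$ and $1/Q_\eta$ are analytic near the closed unit disc. The $\alpha_j$ are real and $\alpha_0=1$. Their sum satisfies
$$b=b(\eta):=Q_\eta(1)=\eta^{-s}\exp(\sigma\eta^{1-s}-\sigma)\ge\eta^{-s}/e.\tag{3.5}$$
The factor $z^{-s}$ is a damped fractional sum. The exponential supplies the margin needed to reach the endpoint exponents in (1.5).

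**Lemma 3.2** On the unit circle write $Q=Q_\eta$ and $p=\exp(\sigma\eta^{1-s})\delta^{-s}$. Then $p\ge1/2$, $\ \delta^{-s}/e\le|Q|\le p\le e\eta^{-s}$, and
$$\Gamma:=\operatorname{Re}Q-\frac c2\Big(p+\frac{|Q|^2}p\Big)\ge\frac{\sigma^2}{11}\Big(\frac{\eta^{1-s}}\delta+\lambda\Big),\tag{3.6}$$
$$|b-Q|\le30\,b\,\lambda/\delta.\tag{3.7}$$

**Proof** By symmetry, let $z=\delta e^{i\gamma}$ with $0\le\gamma<\pi/2$. Since $|1-z|\le1$, we have $\cos\gamma\ge\delta/2$, and hence $\gamma\le(\pi-\delta)/2$. Put $t=(\eta/\delta)^{1-s}\le1$. Then
$$|Q|=p\exp\{-\sigma t\cos((1-s)\gamma)\},\qquad-\arg Q=\vartheta:=s\gamma-\sigma t\sin((1-s)\gamma).$$
Together with (2.2), this gives the stated bounds on $|Q|$ and $p$.

Using $\sigma\le s/2$ and $2a/\pi\le\sin a\le a$ on $[0,\pi/2]$, we get
$$0\le\vartheta\le\gamma\Big(s-\frac2\pi(1-s)\sigma t\Big)\le\frac{\pi s}2-(1-s)\sigma t-\frac{s\delta}4.$$
Concavity of the cosine on $[0,\pi s/2]$ yields
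$$\cos\vartheta\ge c+\frac{2(1-c)}{\pi s}\Big((1-s)\sigma t+\frac{s\delta}4\Big)\ge c+2\sigma^2t+\sigma^2\delta.$$
Since $\cosh(\sigma t)\le1+\sigma^2t$, it follows that
$$\Gamma\ge|Q|\{\cos\vartheta-c\cosh(\sigma t)\}\ge\frac{\sigma^2}e\,\delta^{-s}(t+\delta).$$
This proves (3.6), because $\delta^{-s}t=\eta^{1-s}/\delta$, $\ \delta^{1-s}\ge\lambda/4$ and $4e<11$.

Finally, regard $Q$ as a function of $z$ on the half-plane $\operatorname{Re}z\ge\eta$. There $|Q|\le e\eta^{-s}$ and $|dQ/dz|\le|Q|/\eta$. The value at $z=\eta$ is $b$, and $|z-\eta|\le\lambda$ when $|\zeta|=1$. Hence, by (2.2) and (3.5),
$$|b-Q|\le e\eta^{-s}\min\{2,\lambda/\eta\}\le4e^2b\lambda/\delta.\qquad∎$$

Given $d^0\in\beta T(\tilde v^0)$ and input vectors $y_1,y_2,\dots$, the *correction* is
$$u^k=\tilde v^0+d^0+y_k-\sum_{j=1}^{k-1}\alpha_{k-j}\,(d^j-d^0-y_j),\qquad k\ge1.\tag{3.8}$$
Each correction is followed by a prediction at $u^k$. The next proposition shows that, for slowly varying inputs, the predictors track a PPA subproblem with the larger parameter $b\beta$.

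**Proposition 3.1** Assume $(\mathrm H_s)$. Let $y\in\ell^2$, with $y_k=0$ for $k\le0$. Every sequence generated by (3.1), (3.2) and (3.8) satisfies
$$\sum_{k\ge1}\big\|(\tilde v^k+bd^k)-(\tilde v^0+bd^0)-by_k\big\|^2\le C_1b^2\Big(\frac{\|y\|\|\Delta y\|}\eta+\frac{\|\Delta y\|^2}{\eta^2}\Big),\tag{3.9}$$
where $C_1$ depends only on $s$.

**Proof** Put
$$x_k=\tilde v^k-\tilde v^0,\qquad g_k=d^k-d^0,\qquad f_k=g_k-y_k,\qquad\xi_k=\xi^k,$$
and extend these sequences by zero to $k\le0$. Let $Q=Q_\eta$ act by convolution with $(\alpha_j)$. Equations (3.1) and (3.8) give
$$x=-Qf+\xi.\tag{3.10}$$
The left side of (3.9) is $\|x+bf\|^2$.

*Step 1: the estimate when $g\in\ell^2$.* In this case $\|\xi\|\le\nu\|\Delta g\|$, and all the sequences belong to $\ell^2$. Proposition 2.1 and the arithmetic–geometric mean inequality give
$$0\le\int\lambda\Big\{\operatorname{Re}(\hat g^*\hat x)+\frac c2\Big(p|\hat g|^2+\frac{|\hat x|^2}p\Big)\Big\}.$$
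Substitute $g=f+y$ and (3.10). Using $|Q|\le p$ and $p\ge1/2$, we obtain
$$\int\lambda\Gamma|\hat f|^2\le\int\lambda p\,\big(2|\hat f||\hat y|+|\hat y|^2\big)+\int\lambda\big\{(|\hat g|+|\hat f|)|\hat\xi|+|\hat\xi|^2\big\}.\tag{3.11}$$
Define
$$D^2=\int\frac\lambda\delta|\hat f|^2,\qquad Y^2=\eta^{-2}\int\lambda\delta|\hat y|^2.$$
By (3.6), the left side of (3.11) is at least
$$\frac{\sigma^2}{11}\big(\eta^{1-s}D^2+\|\Delta f\|^2\big).$$
Since $p\le e\eta^{-s}$ and $\delta\ge\eta$, the first integral on the right is at most $e\eta^{1-s}(2DY+Y^2)$. The second is at most
$$\nu(\|\Delta g\|+\|\Delta f\|)\|\Delta g\|+2\nu^2\|\Delta g\|^2\le8\nu\big(\|\Delta f\|^2+\|\Delta y\|^2\big).$$
The term $\|\Delta f\|^2$ is absorbed by the left side because $8\nu\le\sigma^2/11$. Also $\|\Delta y\|^2\le2\eta^2Y^2$ by (2.2). Dividing by $\eta^{1-s}$ gives $D^2\le C(DY+Y^2)$, so $D\le CY$.

By (2.2), $\lambda/\delta\le2$ and $\|\Delta f\|\le2D$. Thus (3.7) and (3.10) yield
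$$\|x+bf\|\le\|(b-Q)f\|+\|\xi\|\le CbY.$$
Since $\delta\le\eta+\lambda$,
$$Y^2\le\eta^{-1}\|y\|\|\Delta y\|+\eta^{-2}\|\Delta y\|^2,$$
and (3.9) follows.

We record one more consequence. Lemma 2.2 gives $b\|g\|\le M\|x+bg\|$, and $Y\le2\|y\|/\eta$. Hence
$$\|g\|\le C\|y\|/\eta.\tag{3.12}$$

*Step 2: $g$ belongs to $\ell^2$.* For an arbitrary sequence $q=(q_k)_{k\ge1}$, make predictions at the points $\tilde v^0+d^0+q_k$ as follows. While these points agree with those of the given run, use the given predictions. From the first disagreement on, use exact predictions. Denote the resulting sequence $(d^k-d^0)$ by $\mathcal N(q)$. All these predictions satisfy (3.2), and the first $k$ terms of $\mathcal N(q)$ depend only on the first $k$ terms of $q$.

For $\tau\in[\eta,1]$ put
$$S_\tau(q)=q+(Q_\tau-1)\mathcal N(q).$$
Since $Q_\tau(0)=1$, this map is a bijection on the space of all sequences, and the first $k$ terms of $q$ and of $S_\tau(q)$ determine each other. Recursion (3.8) with parameter $\tau$ reads $S_\tau(q)=Q_\tau y$.

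Convolution with $1/Q_\tau$ has norm at most $2e$ on $\ell^2$. So (3.12) provides a finite $A>0$, independent of $\tau\in[\eta,1]$, such that
$$\|\mathcal N(q)\|\le A\|S_\tau(q)\|\quad\text{whenever both sequences lie in }\ell^2.\tag{3.13}$$

Call $\tau$ *stable* if $S_\tau(q)\in\ell^2$ implies $\mathcal N(q)\in\ell^2$. Let $\|\cdot\|_{[k]}$ be the $\ell^2$ norm of the first $k$ terms. Lemma 2.2 and (3.2) give
$$\|\mathcal N(q)\|_{[k]}\le M\|q\|_{[k]}+2\nu M\|\mathcal N(q)\|_{[k]}.$$
As $2\nu M\le1/2$ and $S_1$ is the identity, $\tau=1$ is stable.

Suppose $\tau$ is stable. Given $q$ and $k$, truncate $S_\tau(q)$ after $k$ terms and apply (3.13) to the preimage of the truncation. This shows that
$$\|\mathcal N(q)\|_{[k]}\le A\|S_\tau(q)\|_{[k]}\qquad\text{for all }q\text{ and }k.$$
If $\max_{|\zeta|\le1}|Q_{\tau'}-Q_\tau|\le1/(2A)$, it follows that $\|\mathcal N(q)\|_{[k]}\le2A\|S_{\tau'}(q)\|_{[k]}$. Thus $\tau'$ is stable.

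The function $Q_\tau(\zeta)$ is uniformly continuous on $[\eta,1]\times\{|\zeta|\le1\}$, so finitely many such steps reach $\eta$. For the given run $S_\eta(q)=Q_\eta y\in\ell^2$, and therefore $g\in\ell^2$. ∎

Fix a positive integer $K\ge5C_1(1+2M)^2$, depending only on $s$.

**Method PPA-PCM**

*Stage 0.* Make one prediction at $\bar u$, taking the previous direction in (3.2) to be zero. Output its pair $(\tilde v,d)$.

*Stage $i\ge1$.* Let $(\tilde v^0,d^0)$ be the preceding output. Set
$$\eta=2^{-i},\qquad b=b(\eta),\qquad m=K2^i,\qquad w=\tilde v^0+bd^0-\bar u.$$
Perform $2m$ corrections (3.8), each followed by a prediction, with
$$y_k=-\min\{1,k/m\}\,w/b.$$
Output the pair $(\tilde v^k,d^k)$ that minimizes $\|\tilde v^k+bd^k-\bar u\|$ over $m<k\le2m$.

**Theorem 3.1** Let $F$ be continuous and assume $(\mathrm H_s)$. Run PPA-PCM with any $\beta>0$ and any predictions satisfying (3.2). After $N\ge1$ predictions, the output $\tilde v$ of the last completed stage satisfies
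$$r(\tilde v)\le\frac{CR}{\beta N^s},\tag{3.14}$$
where $C$ depends only on $s$. The stage outputs are bounded, and all their cluster points solve $\mathrm{VI}(\Omega,F)$.

**Proof** Choose $u^*\in\Omega^*$ with $\|\bar u-u^*\|=R$, and write $b_i=b(2^{-i})$. We prove by induction that the output of stage $i$ satisfies
$$\|\tilde v+b_id-\bar u\|\le R.\tag{3.15}$$
Since $0\in T(u^*)$, Lemma 2.2 shows that (3.15) implies
$$\|\tilde v-u^*\|\le2MR,\qquad b_i\|d\|\le2MR.\tag{3.16}$$

At stage 0 we have $b_0=1$ and $\tilde v+d-\bar u=\xi$. Moreover,
$$\|\xi\|\le\nu\|d\|\le\nu M(R+\|\xi\|),$$
which gives (3.15).

Let $i\ge1$. By (3.5), $0<b_i\le2b_{i-1}$. The induction hypothesis and (3.16) therefore give $\|w\|\le(1+2M)R$.

For the analysis, continue the stage beyond step $2m$ with exact predictions and $y_k=-\max\{0,3-k/m\}\,w/b$. Then
$$b^2\|y\|^2\le3m\|w\|^2,\qquad b^2\|\Delta y\|^2=2\|w\|^2/m.$$
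Since $m\eta=K\ge1$, Proposition 3.1 yields
$$\sum_{k=m+1}^{2m}\|\tilde v^k+bd^k-\bar u\|^2\le5C_1\|w\|^2/\eta.$$
The smallest term is at most $5C_1\|w\|^2/K\le R^2$. This proves (3.15).

Stages $0,\dots,i$ use at most $4K2^i$ predictions. If $i$ is the last completed stage, then $N\le8K2^i$. By (3.5) and (3.16),
$$r(\tilde v)\le\frac{\|d\|}\beta\le\frac{2eMR}\beta\,2^{-is}\le\frac{2eM(8K)^sR}{\beta N^s}.$$
The last assertion follows from (3.16) and the closedness of the graph of $T$. ∎

**Theorem 3.2** Let $F$ be $L$-Lipschitz on $\Omega$ and $0<\rho<1$. Take $s=\frac2\pi\arccos\rho$ if $(\mathrm D_\rho)$ holds, or $s=\frac2\pi\arccos\sqrt\rho$ if $(\mathrm A_\rho)$ holds. For every $N\ge2$, PPA-PCM with $\beta=\nu/(2L)$ and predictor (3.3) uses at most $N$ evaluations of $F$ and $N$ projections to find $\tilde v\in\Omega$ with
$$r(\tilde v)\le C_\rho LRN^{-s}.$$
The constant $C_\rho$ depends only on $\rho$.

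**Proof** In both cases $(\mathrm H_s)$ holds. Apply Lemma 3.1 and Theorem 3.1 with $\lfloor N/2\rfloor$ predictions. ∎

**Remark 3.1** Theorem 3.2 counts evaluations and projections. The sum in (3.8) also requires storing the directions of the current stage. The constants have not been optimized.

## 4 A Lower Bound for Deterministic Methods

Let $\Omega=R^n$ and $\bar u=0$. A deterministic method chooses query points $u^1,\dots,u^N$ and an output $u^{N+1}$. Each is an arbitrary function of $n,L,R,\rho$ and the earlier values of $F$.

**Theorem 4.1** Let $0<\rho<1$, $L,R>0$, $N\ge1$ and $n\ge5N+7$. For every deterministic method there is an affine $L$-Lipschitz mapping $F$ satisfying $(\mathrm D_\rho)$, with $\operatorname{dist}(0,\Omega^*)=R$, such that
$$\|F(u^{N+1})\|\ge\frac{\sqrt{1-\rho^2}}{11}\,LR\,N^{-\frac2\pi\arccos\rho}.\tag{4.1}$$

**Proof** Put $s=\frac2\pi\arccos\rho$ and $\theta=\pi-\pi s/2$, so that $\cos\theta=-\rho$.

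*The spectrum.* Define
$$H(\zeta)=-\frac{L(1-\zeta)^s}{4\zeta},\qquad\zeta_0=\frac N{N+1},\qquad\mu=-H(\zeta_0),\qquad Z=\mu+H.$$
Then $\frac L4N^{-s}\le\mu\le\frac L2$ and $Z(\zeta_0)=0$. For $0<\omega\le\pi$, the number $H(e^{i\omega})$ has modulus at most $L/2$ and argument $(\pi-\omega)(1-s/2)\in[0,\theta]$. By symmetry and continuity, on the whole unit circle
$$|\arg Z|\le\theta,\qquad\mu\sin\theta\le|Z|\le L.\tag{4.2}$$

For $0\le l\le N$, the function $\zeta^NZ(\zeta)^l$ is analytic in the unit disc and continuous on its closure. By Poisson's formula, the vector of values of these functions at $\zeta_0$ is an average of their vectors of boundary values. Carathéodory's theorem in $R^{2N+2}$ gives $J=2N+3$ points $\zeta_j$ on the circle and weights $t_j\ge0$ of sum one such that, with $z_j=Z(\zeta_j)$,
$$\sum_jt_j\zeta_j^Nq(z_j)=\zeta_0^Nq(0)$$
for every polynomial $q$ of degree at most $N$. If $q(0)=1$, then
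$$\sum_jt_j|q(z_j)|^2\ge\zeta_0^{2N}\ge e^{-2}.\tag{4.3}$$

*The Krylov bound.* Identify $\mathbb C^J$ with $R^{2J}$, and put
$$A=\operatorname{diag}(z_j),\qquad x^*=R(\sqrt{t_j})_j,\qquad a=Ax^*.$$
Let $\mathcal K_l$ be the real span of $a,Aa,\dots,A^{l-1}a$, with $\mathcal K_0=\{0\}$. For $x\in\mathcal K_N$ we have $a-Ax=q(A)a$, where $\deg q\le N$ and $q(0)=1$. By (4.2) and (4.3),
$$\|Ax-a\|\ge\mu R\sin\theta/e,\qquad\forall x\in\mathcal K_N.\tag{4.4}$$
If $\mathcal K_l=\mathcal K_{l+1}$ for some $l\le N$, invertibility of $A$ would give $x^*\in\mathcal K_l$, contrary to (4.4). Hence there is an orthonormal basis $e_1,\dots,e_{2J}$ whose first $l$ vectors span $\mathcal K_l$ for each $l\le N+1$.

*The resisting oracle.* We construct an isometry $V:R^{2J}\to R^n$ and use
$$F(u)=V(AV^Tu-a).$$
When the method presents $u^l$, choose $Ve_l$ to be a unit vector orthogonal to $u^1,\dots,u^l$ and to $Ve_1,\dots,Ve_{l-1}$. After $u^{N+1}$, complete this to an orthonormal family of $2J$ vectors, keeping the remaining ones orthogonal to all $N+1$ points. This is possible because $n\ge2J+N+1$.

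For the completed isometry, $V^Tu^l\in\mathcal K_{l-1}$. Thus $F(u^l)$ depends only on vectors already chosen when the answer is due, and the construction is consistent. Since $V^Tu^{N+1}\in\mathcal K_N$, inequality (4.4) gives (4.1).

*The assumptions.* The mapping $F$ is $L$-Lipschitz. Its zeros form the set $Vx^*+\ker V^T$, at distance $R$ from the origin. Put
$$\gamma=\arcsin\rho=\theta-\pi/2,\qquad w_j=e^{\pm i\gamma}\cos\gamma,$$
with the plus sign if $\arg z_j\ge0$ and the minus sign otherwise. Then $|w_j-1|=\rho$ and $\operatorname{Re}(z_j\bar w_j)\ge0$. Therefore $(\mathrm D_\rho)$ holds with $\psi=I$ and $\varphi=I+V\operatorname{diag}(w_j-1)V^T$. ∎

## 5 Comparison of the Two Classes

For the class $(\mathrm D_\rho)$, Theorems 3.2 and 4.1 match. The optimal dimension-free deterministic residual is
$$\Theta_\rho\big(LR\,N^{-\frac2\pi\arccos\rho}\big).$$
Thus nonlinearity, constraints and unknown nonlinear distortions cost only a constant factor over the hardest linear equations in the class.

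For example, let $\Omega=R^n$ and let $F=G\circ\phi$ be Lipschitz. Suppose $G$ is monotone and the unknown change of variables $\phi$ is $m$-strongly monotone and $\ell$-Lipschitz, with $0<m<\ell$. Then $(\mathrm D_\rho)$ holds with $\psi=I$, $\varphi=(m/\ell^2)\phi$ and $\rho=\sqrt{1-m^2/\ell^2}$. Given the ratio $m/\ell$, PPA-PCM attains the exponent $\frac2\pi\arcsin(m/\ell)$ from values of $F$ alone.

Now let $s^*(\rho)$ be the supremum of the exponents $s$ for which deterministic methods guarantee a residual $O(LRN^{-s})$ under $(\mathrm A_\rho)$, uniformly in the dimension.

**Corollary 5.1** For $0<\rho<1$,
$$\frac2\pi\arccos\sqrt\rho\ \le\ s^*(\rho)\ \le\ \frac2\pi\arccos\rho\ \le\ \sqrt2\cdot\frac2\pi\arccos\sqrt\rho.$$

**Proof** The first two inequalities follow from Theorems 3.2 and 4.1 and Lemma 2.1. For the third, put $a=\arccos\sqrt\rho$. Convexity of $t\mapsto\cos\sqrt t$ on $[0,\pi^2]$ gives
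$$\cos(\sqrt2a)\le\tfrac12(1+\cos2a)=\rho.\qquad∎$$

A polynomial rate therefore exists for every $\rho<1$, although the monotone rate $1/N$ is impossible for every $\rho>0$. As $\rho\to1$, the optimal exponent has exact order $\sqrt{1-\rho}$.

The advantage of $(\mathrm A_\rho)$ is that it can be checked one pair of points at a time. Recall that $F$ is a $P_*(\kappa)$ mapping on $\Omega$ if, for all $u,u'\in\Omega$, the numbers $t_i=(u_i-u_i')(F_i(u)-F_i(u'))$ satisfy
$$(1+4\kappa)\sum_{t_i>0}t_i+\sum_{t_i<0}t_i\ge0.\tag{5.1}$$
The matrices that have this property for some $\kappa$ are exactly the sufficient matrices [20]. They include all $P$-matrices [9].

**Corollary 5.2** Let $\Omega$ be a product of closed intervals, for instance $R^n_+$. Let $F$ be an $L$-Lipschitz $P_*(\kappa)$ mapping on $\Omega$, with known $L$ and $\kappa>0$, and suppose $\Omega^*\ne\emptyset$. With $N\ge2$ evaluations and $N$ projections, PPA-PCM finds $\tilde v\in\Omega$ such that
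$$r(\tilde v)\le C_\kappa\,LR\,N^{-\frac2\pi\arctan(1/\sqrt{2\kappa})},$$
where $C_\kappa$ depends only on $\kappa$.

**Proof** The left side of (5.1) equals $\sum_i\{(1+2\kappa)t_i+2\kappa|t_i|\}$ and is increasing in each $t_i$. The normal cone of $\Omega$ is monotone in each coordinate. Hence (5.1) remains true for $t_i=(u_i-u_i')(g_i-g_i')$, where $g\in T(u)$ and $g'\in T(u')$.

Since $\sum_i|t_i|\le\|u-u'\|\|g-g'\|$, condition $(\mathrm A_\rho)$ holds with $\rho=2\kappa/(1+2\kappa)$. For this value, $\arccos\sqrt\rho=\arctan(1/\sqrt{2\kappa})$. Apply Theorem 3.2. ∎

Unlike the interior point methods of [9], this method uses no derivatives and solves no linear systems. Its cost is polynomial in the reciprocal of the accuracy, whereas their iteration count for linear problems is logarithmic. We do not claim that the exponent is optimal for $P_*(\kappa)$ mappings.

## 6 Conclusion

A uniform Lipschitz bound for the solutions of the PPA subproblems is enough for a prediction-correction method to converge at a dimension-free polynomial rate. The predictor can be of the type used in [8], subject to restriction (3.2), while the correction uses past directions. For Lipschitz mappings satisfying $(\mathrm D_\rho)$, the resulting rate is optimal among deterministic methods in high dimension. For the full class $(\mathrm A_\rho)$, which contains the $P_*(\kappa)$ complementarity problems, the exponent is within a factor $\sqrt2$ of optimal. Its exact value remains open.
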